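# Characterization and Learning of Causal Graphs under Post-treatment Selection: A Short Proof by Moralization

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions reveal causal direction through the distributions they change, but latent confounders and selection after treatment can imitate these changes. Luo et al. (2025a) describe what remains identifiable by $\mathcal{FI}$-Markov equivalence, and their main theorem characterizes this relation through maximal ancestral graphs. We give a short proof whose only external ingredient is the moralization criterion for d-separation. The printed statement needs three conventions, and we show that it fails if any one is dropped. The same argument proves that their algorithm $\mathcal F$-FCI is sound and complete for tails, arrowheads and squares. For its triangle edges the printed guarantees fail, and we give a replacement rule that is sound and complete.

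## 1 Introduction

Interventional causal discovery compares distributions across experiments and asks which conditional distributions stay the same. The comparison is harder when samples are filtered after treatment, as in the quality control of perturbed cells. An intervention on $x$ can then shift the distribution of $y$ merely because both affect which samples are kept.

Luo et al. (2025a) study this problem in the presence of latent confounders. Their Theorem 2 characterizes $\mathcal{FI}$-Markov equivalence by the skeleton, the v-structures and the marks among intervened variables in a maximal ancestral graph (MAG). Their Theorems 3 and 4 are the corresponding guarantees for $\mathcal F$-FCI. The proofs import the inducing-path criterion for adjacency, examine the shapes of inducing paths in two further lemmas, and then treat each kind of mark separately.

We replace this analysis by one observation: **in a moral graph, the intervention indicator of $x$ is joined to $x$ and to all the other parents of $x$.** Only two cases remain, according to whether or not $x$ is an ancestor of $y$ or of a selection variable.

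**Contributions.** First, we prove both directions of the characterization for an arbitrary set of intervened variables (Theorem 1). The proof uses no inducing paths, no m-separation and no equivalence theorem for MAGs. Remark 1 lists the conventions that the statement needs. Second, we deduce soundness and completeness for the three endpoint marks (Theorem 2). Third, we show that the claims about triangle edges are false as printed, and determine exactly when conditional independence (CI) tests identify these edges (Theorem 3).

## 2 Preliminaries and motivation

This section fixes the model (§2.1) and the tool used to analyze it (§2.2). Earlier work is discussed in Appendix C.

### 2.1 Augmented DAGs and their MAGs

Let $\mathcal G$ be a directed acyclic graph (DAG) on observed variables $X$, latent confounders $L$ and selection variables $S$. As in Luo et al. (2025a, Definition 12), each edge goes from $X$ to $X$, from $L$ to $X$, or from $X$ to $S$. Let $T\subseteq X$ be the set of intervened variables, with one target per experiment. The *augmented DAG* $D$ has an extra vertex $\psi_x$ and an edge $\psi_x\to x$ for each $x\in T$. Let $\Psi$ be the set of these indicators. Noise vertices lie on no path between other vertices and are omitted.

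Write $\mathrm{An}(B)$ for the ancestors of $B$, including $B$, and put $\mathrm{An}_S(B)=\mathrm{An}(B\cup S)$. Write $a\perp b\mid C$ if $C\cup S$ d-separates $a$ and $b$ in $D$. An indicator is neither interior to a path nor a descendant of a collider. Conditioning on it therefore changes nothing, and we always take $C\subseteq X$.

The MAG $\mathcal M(D)$ has vertex set $X\cup\Psi$ (Richardson and Spirtes, 2002).

- Two vertices are adjacent, written $a\sim b$, if $a\not\perp b\mid C$ for every $C\subseteq X\setminus\{a,b\}$.
- The mark at $a$ on this edge is a tail if $a\in\mathrm{An}_S(b)$, and an arrowhead otherwise.

A *v-structure* is a triple $a\sim y\sim b$ with $a\not\sim b$ and two arrowheads at $y$. Note that

$$\text{an edge has two tails}\iff\text{both its ends lie in }\mathrm{An}(S).\tag{1}$$

Indeed, if $a\in\mathrm{An}_S(b)\setminus\mathrm{An}(S)$, then $a$ is an ancestor of $b$, so $b$ is an ancestor of neither $a$ nor $S$. The converse is immediate.

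### 2.2 From many paths to one undirected graph

A mark cannot be read from a single path. With $x\to y$ and $x\leftarrow\ell\to y$, for example, one unblockable path leaves $x$ and another enters it. Moralization handles all paths together.

For a set $A$ containing its own ancestors, the *moral graph* $A^{\mathrm m}$ is obtained from the subgraph of $D$ on $A$ by joining any two parents of a common child and forgetting directions. We use the following standard form of d-separation (Lauritzen et al., 1990; Richardson and Spirtes, 2002, §3.6).

> **Moralization criterion.** $a\not\perp b\mid C$ if and only if $a$ and $b$ are connected in $\mathrm{An}_S(\{a,b\}\cup C)^{\mathrm m}-(C\cup S)$.

Let $R\subseteq U\subseteq X\setminus\{a,b\}$ and $A=\mathrm{An}_S(\{a,b\}\cup R)$. Whenever $R\subseteq C\subseteq U$, the graph in the criterion contains $A^{\mathrm m}-(U\cup S)$, with equality for $C=U\cap A$. Hence

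$$a\not\perp b\mid C\ \text{ for all }R\subseteq C\subseteq U\iff a,b\text{ are connected in }A^{\mathrm m}-(U\cup S),\tag{2}$$

and the single test with $C=U\cap A$ decides both sides.

## 3 New proof: intervention meets moralization

We define the CI patterns (§3.1), translate them into features of the MAG (§3.2), and state the characterization (§3.3). Proofs are in Appendix A.

### 3.1 Modeling CI patterns

Luo et al. test $\psi_x$ against $y$ with and without conditioning on $x$. Step 2.1 of their algorithm varies the rest of the conditioning set in order to remove every dependence that can be removed. The pattern records the dependences that persist.

**Definition 1 (CI pattern).** Let $x\in T$ and $y\in X\setminus\{x\}$. The pattern of $(x,y)$ consists of the truth values of

$$
\begin{aligned}
m(x,y):&\quad \psi_x\not\perp y\mid C&&\text{for every }C\subseteq X\setminus\{x,y\},\\
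c(x,y):&\quad \psi_x\not\perp y\mid C\cup\{x\}&&\text{for every }C\subseteq X\setminus\{x,y\}.
\end{aligned}
$$

### 3.2 Characterizing edges and marks

**Lemma 1 (What does a CI pattern say?).** *For $x\in T$ and $y\in X\setminus\{x\}$, the pattern and the MAG correspond as follows.*

| $m(x,y)$ | $c(x,y)$ | edge between $x$ and $y$ | $\psi_x\sim y$ |
|---|---|---|---|
| false | false | absent | no |
| true | false | tail at $x$ | no |
| false | true | arrowhead at $x$ | no |
| true | true | tail at $x$ | yes |

*Both entries of the pattern are decided by the single set $C^*=(\mathrm{An}_S(x,y)\cap X)\setminus\{x,y\}$.*

The table does not cover edges between two indicators. These carry no further information.

**Lemma 2 (When are two indicators adjacent?).** *For distinct $x,z\in T$, we have $\psi_x\sim\psi_z$ if and only if $x$ and $z$ are joined by an edge with two tails and $\psi_x,\psi_z$ have the same MAG neighbors in $X$.*

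### 3.3 Graphical criteria for $\mathcal{FI}$-Markov equivalence

Definition 2 of Luo et al. has two clauses. The first concerns unintervened variables and is expressed there through the skeleton and v-structures. The second concerns CI patterns.

**Definition 2 ($\mathcal{FI}$-Markov equivalence).** Two augmented DAGs with the same $X$ and $T$, but possibly different $L$ and $S$, are *$\mathcal{FI}$-Markov equivalent* if

1. their MAGs agree on the adjacencies and v-structures that involve a variable of $X\setminus T$, and
2. they have the same pattern for every ordered pair of distinct variables in $T$.

**Theorem 1 (Graphical criteria; Theorem 2 of Luo et al., 2025a).** *$D_1$ and $D_2$ are $\mathcal{FI}$-Markov equivalent if and only if $\mathcal M(D_1)$ and $\mathcal M(D_2)$ have the same skeleton, the same v-structures, and the same edges and marks among intervened variables.*

**Remark 1 (Conventions).** We have made the printed statement precise in three ways. Examples 1–3 in Appendix B show that it is false without any one of them.

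- Each target is a single variable, as in the original algorithm.
- Clause 1 includes pairs and triples that are only partly unintervened.
- Clause 2 compares patterns, rather than the outcome for each conditioning set separately.

**Remark 2.** One can instead form the MAG with one indicator at a time, as Hou et al. (2026) do. The same proof then needs only Lemma 1, and it allows latent and selection variables anywhere in the DAG.

## 4 Algorithm: guarantees for $\mathcal F$-FCI

This section turns to the output of $\mathcal F$-FCI among intervened variables. As in the original theorems, CI tests are answered by a d-separation oracle. Step 1 of the algorithm is the adjacency search of FCI, which returns the skeleton on $X$ (Spirtes et al., 1995). Step 2.1 runs the four tests for $(x,y)$ and $(y,x)$, conditioning on subsets of the vertices on skeleton paths between $x$ and $y$. We read its stopping rule as choosing a subset that gives the most independences.

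The output is interpreted through inducing paths. A path between $a$ and $b$ is *inducing* if its interior non-colliders are latent and its colliders lie in $\mathrm{An}_S(a,b)$. It *enters* $a$ if its edge at $a$ points to $a$, and *leaves* $a$ otherwise.

**Lemma 3 (Which paths do the tests detect?).**

- *(a) $a\sim b$ if and only if there is an inducing path between them.*
- *(b) $c(x,y)$ holds if and only if some inducing path between $x$ and $y$ enters $x$.*
- *(c) If an inducing path between $a$ and $b$ leaves $a$, then $a\in\mathrm{An}_S(b)$.*

For adjacent $x,y\in T$, exactly one of the following therefore holds at $x$.

- **Pure tail:** all inducing paths leave $x$. This is the tail drawn by $\mathcal F$-FCI.
- **Arrowhead:** $x\notin\mathrm{An}_S(y)$. All inducing paths then enter $x$.
- **Square:** an inducing path enters $x$, and a directed path leads from $x$ to $y$ or to $S$. This covers the two combinations that Luo et al. describe: confounded causation, and selection together with an arrowhead.

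**Theorem 2 (Soundness and completeness of the marks).** *For adjacent $x,y\in T$, Step 2.1 returns $(m(x,y),c(x,y),m(y,x),c(y,x))$. Up to exchanging $x$ and $y$, the following six cases are exhaustive, and each outcome occurs if and only if $D$ has the listed structure. Here $1$ means dependent.*

| outcome | at $x$ | at $y$ | edge drawn in Step 2.2 |
|---|---|---|---|
| $(1,0,0,1)$ | pure tail | arrowhead | → |
| $(0,1,0,1)$ | arrowhead | arrowhead | ↔ |
| $(1,1,0,1)$ | square | arrowhead | ∘→ |
| $(1,0,1,0)$ | pure tail | pure tail | — |
| $(1,0,1,1)$ | pure tail | square | —□ |
| $(1,1,1,1)$ | square | square | □—□ |

A square at $x$ is thus the adjacency $\psi_x\sim y$. In particular, Theorem 1 is unchanged if its marks are taken to include squares.

Step 2.3 uses hard interventions. For $J\subseteq T$, let $D_J$ be $D$ with all edges into $J$ removed except those from indicators. It is again an augmented DAG, so the lemmas apply to it. The step first re-examines the circle in $x$ ∘→ $y$ by intervening on $x$. In $D_{\{x\}}$ no path from $y$ enters $x$. By Lemmas 1 and 3, $m(x,y)$ holds there exactly when an inducing path remains, and such a path leaves $x$.

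The step then places a triangle on an edge $x\to y$ or $x$ — $y$ to assert that there is no *direct link*. The direct link is the DAG edge $x\to y$ in the first case, and a selection variable with parents $x$ and $y$ in the second. The printed rule can place a false triangle (Example 4). Its condition on Type I inducing nodes also does not ensure identifiability (Example 5). The next theorem replaces it.

**Theorem 3 (Soundness and completeness of a triangle rule).** *Suppose the oracle answers queries in $D_J$ for $J$ in a family $\mathcal J$ containing $\varnothing$. Let Step 2.2 draw $x\to y$ or $x$ — $y$. Call $J\in\mathcal J$ a witness if $x\not\sim y$ in $\mathcal M(D_J)$ and, in the case $x\to y$, also $y\notin J$.*

- *If there is a witness, then $D$ has no direct link between $x$ and $y$.*
- *If there is none, then adding the direct link changes no answer of the oracle.*

A triangle is therefore justified exactly when there is a witness.

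## 5 Conclusion and limitations

The characterization of $\mathcal{FI}$-Markov equivalence and the guarantees for endpoint marks follow from comparing an indicator with its target in a moral graph. We prove the characterization under the conventions of Remark 1. The triangle clauses of the original Theorems 3 and 4 are corrected here, since they do not hold as printed. We make no claim about Step 3 of $\mathcal F$-FCI, which orients edges with an unintervened endpoint and lies outside those two statements. The impossibility in Theorem 3 concerns CI information only.

## References

- S. Acid and L. M. de Campos (1996). An algorithm for finding minimum d-separating sets in belief networks. *UAI*.
- A. P. Dawid (2002). Influence diagrams for causal modelling and inference. *International Statistical Review* 70.
- X. Hou, K. Park and H. Li (2026). Statistical inference for causal discovery under selection and latent variables via single-target interventions. arXiv:2609.28856.
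- M. Kocaoglu, A. Jaber, K. Shanmugam and E. Bareinboim (2019). Characterization and learning of causal graphs with latent variables from soft interventions. *NeurIPS*.
- S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990). Independence properties of directed Markov fields. *Networks* 20.
- G. Luo, L. Li, G. Chen, H. Dai and K. Zhang (2025a). Characterization and learning of causal graphs with latent confounders and post-treatment selection from interventional data. arXiv:2509.25800; *ICLR* 2026.
- G. Luo, H. Dai, L. Li, C. Gao, B. Sun and K. Zhang (2025b). Gene regulatory network inference in the presence of selection bias and latent confounders. arXiv:2501.10124.
- T. Richardson and P. Spirtes (2002). Ancestral graph Markov models. *Annals of Statistics* 30, 962–1030.
- P. Spirtes, C. Meek and T. Richardson (1995). Causal inference in the presence of latent variables and selection bias. *UAI*.
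- J. Tian, A. Paz and J. Pearl (1998). Finding minimal d-separators. Technical report, UCLA.
- B. van der Zander, M. Liśkiewicz and J. Textor (2019). Separators and adjustment sets in causal graphs: complete criteria and an algorithmic framework. *Artificial Intelligence* 270.
- T. Verma and J. Pearl (1990). Equivalence and synthesis of causal models. *UAI*.
- Z. Zhou, M. Q. Elahi and M. Kocaoglu (2025). Characterization and learning of causal graphs from hard interventions. arXiv:2505.01037.

## Appendix A. Proofs of main results

### A.1 The characterization

**Proof of Lemma 1.** Write $\psi=\psi_x$, $m=m(x,y)$ and $c=c(x,y)$. The last column is the definition of $\psi\sim y$. Put $A=\mathrm{An}_S(x,y)$ and $H=A^{\mathrm m}-(C^*\cup S)$. By (2), with $R=\varnothing$ and $R=\{x\}$ respectively,

$$x\sim y\iff x,y\text{ are connected in }H,\qquad c\iff\psi,y\text{ are connected in }H-x,$$

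and $C^*$ decides $c$. Since $\psi$ is joined to $x$ in $H$, $c$ implies $x\sim y$.

1. **Suppose $x\in\mathrm{An}_S(y)$.** Then $\mathrm{An}_S(\psi,y)=A$. By (2), $m$ is decided by $C^*$ and holds exactly when $\psi$ and $y$ are connected in $H$. Thus $m\iff x\sim y$.

2. **Suppose $x\notin\mathrm{An}_S(y)$.** By acyclicity, $x$ has no child in $A$. So $x$ is absent from the moral graph for the test $\psi\perp y\mid C^*$, the vertex $\psi$ is isolated there, and $m$ fails. Moreover, every neighbor of $x$ in $H$ is a parent of $x$, hence equal or joined to $\psi$. A path from $x$ to $y$ in $H$ can therefore start at $\psi$ instead and avoid $x$. Thus $c\iff x\sim y$.

An edge between $x$ and $y$ has a tail at $x$ in case 1 and an arrowhead in case 2. This gives the table. ∎

**Proof of Lemma 2.** Either condition forces $x,z\in\mathrm{An}(S)$. For the first, an indicator would otherwise be isolated in (2). For the second, use (1). So assume $x,z\in\mathrm{An}(S)$, and let $K_x,K_z$ be the components of $\psi_x,\psi_z$ in $\mathrm{An}(S)^{\mathrm m}-(X\cup S)$. By (2), $\psi_x\sim\psi_z$ exactly when $K_x=K_z$.

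If $K_x=K_z$, then (2) gives the two indicators the same neighbors in $X$. In particular $\psi_x\sim z$, so $x\sim z$ by Lemma 1, with two tails by (1).

If $K_x\ne K_z$, let $v$ be the last child of $K_x\cup K_z$ in a topological order of $\mathrm{An}(S)$, say a child of $K_x$. Then $v\in X$ and $\psi_x\sim v$. The vertex $v$ is not a child of $K_z$, since its parents are joined in the moral graph. It shares no child in $\mathrm{An}(S)$ with $K_z$, since that child would come later. As the vertices of $K_z$ have no parents, $v$ has no moral neighbor in $K_z$. So $\psi_z\not\sim v$ by (2). ∎

**Proof of Theorem 1.**

**($\Leftarrow$)** Clause 1 is immediate. Clause 2 follows by reading the table in Lemma 1 from right to left.

**($\Rightarrow$)** Clause 1 and Lemma 1 determine the marks within $T$ and all adjacencies with an end in $X$, since $\psi_x\sim x$ always holds. Lemma 2 then determines the rest of the skeleton. By clause 1, only the v-structures inside $T\cup\Psi$ remain.

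An indicator carries only tails, because $\psi_x\notin\mathrm{An}_S(b)$ would leave it isolated in (2) and give $\psi_x\not\sim b$. So the center of such a v-structure is some $y\in T$. The mark at $y$ on an edge from an indicator is a tail exactly when $y\in\mathrm{An}(S)$.

- If the indicator is $\psi_x$ with $x\ne y$, Lemma 1 gives an edge between $x$ and $y$ with a tail at $x$. By (1), that edge also has a tail at $y$ exactly when $y\in\mathrm{An}(S)$. So the mark is determined.
- If the indicator is $\psi_y$, an arrowhead at $y$ on the other edge of the triple forces $y\notin\mathrm{An}(S)$, and hence a second arrowhead. So the other edge, whose mark is determined, decides whether there are two arrowheads.

Thus the two MAGs have the same v-structures. ∎

### A.2 The algorithm

**Proof of Lemma 3.** Put $A=\mathrm{An}_S(a,b)$ and $C^*=(A\cap X)\setminus\{a,b\}$. Every vertex of a path is an ancestor of an endpoint or of a collider. So a path whose endpoints and colliders are in $A$ lies entirely in $A$.

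(a) An inducing path lies in $A$. Skipping its colliders gives a path in $A^{\mathrm m}$ with latent interior, so $a\sim b$ by (2). Conversely, if $a\sim b$, some path between them is open given $C^*\cup S$. Its colliders are in $A$, so it lies in $A$. Its interior non-colliders avoid $C^*\cup S$ and are therefore latent.

(b) Take $a=x$ and $b=y$. Prefixing $\psi_x\to x$ to an inducing path that enters $x$ makes $x$ a collider. Skipping colliders then gives $c(x,y)$ by (2). Conversely, a path from $\psi_x$ to $y$ that is open given $C^*\cup\{x\}\cup S$ has a collider at its second vertex $x$. As in (a), its part from $x$ to $y$ is inducing.

(c) Follow the path from $a$ until it reaches $b$ or its first collider. That vertex lies in $A$ and is a proper descendant of $a$. By acyclicity it lies in $\mathrm{An}_S(b)$, and hence so does $a$. ∎

**Proof of Theorem 2.** Let $P$ be the set of vertices on paths between $x$ and $y$ in the skeleton on $X$. On a path of $D$ from $\psi_x$ to $y$, successive vertices of $X$ are joined directly, through one latent variable, or through one selection variable. They are adjacent by Lemma 3(a), so they all lie in $P$.

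If such a path is open in a test that uses $C^*\cap P$, it therefore stays open when the rest of $C^*$ is added. By Lemma 1, $C^*\cap P$ decides $m(x,y)$ and $c(x,y)$. This set is symmetric in $x$ and $y$, so it removes all removable dependences in the four tests at once. Hence Step 2.1 returns the two patterns.

By Lemma 3(b), $x$ has a pure tail exactly when $c(x,y)$ fails. By Lemma 1, it has an arrowhead exactly when $m(x,y)$ fails, and the two cannot both fail. The remaining pattern is the square. The same holds at $y$, and the table lists the six unordered pairs of marks. ∎

**Proof of Theorem 3.** A direct link would survive in $D_J$ for a witness $J$ and make $x$ and $y$ adjacent. This proves the first claim.

Now suppose there is no witness and no direct link. Adding the link creates no cycle, since $y\notin\mathrm{An}(x)$ in the case $x\to y$. Fix $J\in\mathcal J$. If the edge is $x\to y$ and $y\in J$, the added link is cut and nothing changes.

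Otherwise $D_J$ has an inducing path $\pi$ between $x$ and $y$. It is also inducing in $D$. So it leaves $x$, enters $y$ in the case $x\to y$, and leaves $y$ in the case $x$ — $y$. Work in $D_J$ from now on. Lemma 3(c) gives $x\in\mathrm{An}_S(y)$ in the first case and, with (1), $x,y\in\mathrm{An}(S)$ in the second. Adding the link thus changes no set $\mathrm{An}_S(B)$, apart from adding the new selection vertex, which the moralization criterion deletes.

A moral graph $\mathrm{An}_S(B)^{\mathrm m}$ gains edges only if it contains $y$, and it then contains every vertex of $\pi$. The new edges join $x$ to $y$ and, in the first case, $x$ to each parent $p$ of $y$. Skipping the colliders of $\pi$ already connects $x$ to $y$ through latent vertices. In the first case, the vertex before $y$ on $\pi$ is a latent parent of $y$, so it is equal or joined to each $p$. Every new edge can therefore be replaced by an old path with latent interior. By the moralization criterion, no answer changes. ∎

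## Appendix B. Counterexamples

Vertices named $\ell$ are latent, and vertices named $s$ are selection variables.

**Example 1 (Joint targets).** Let one indicator point to both $x$ and $y$. The graphs $x\to y$ and $x\leftarrow y$ give complete augmented DAGs, with no d-separations at all. Their marks among intervened variables nevertheless differ.

**Example 2 (Partly unintervened pairs).** Let $X=\{x,y\}$ and $T=\{x\}$, and compare $x\to y$ with the empty graph. There is no pair of unintervened variables and no pair of intervened variables to compare, yet the skeletons differ.

**Example 3 (Individual conditioning sets).** Let $X=\{x,y,u\}$ and $T=\{x,y\}$. Both graphs contain $x\to y$ and $x\leftarrow\ell\to u$. The first also contains $u\leftarrow\ell'\to y$, and the second contains $u\to y$. Both MAGs consist of

$$\psi_x\to x,\qquad\psi_y\to y,\qquad x\to y,\qquad x\leftrightarrow u,$$

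and an edge between $u$ and $y$ with an arrowhead at $y$. They satisfy the graphical condition of Theorem 1. However, $\psi_x\perp y\mid\{x\}$ holds only in the first graph. The second requires the set $\{x,u\}$.

**Example 4 (A false triangle).** Intervene on all observed variables of

$$x\to y,\qquad x\to n\to s\leftarrow w,\qquad n\leftarrow\ell\to y.$$

Step 2.2 draws $x\to y$, $x$ —□ $n$ and $n$ ∘→ $y$. A hard intervention on $n$ disconnects $n$ from $y$, so the last edge is refined to $n\leftrightarrow y$. On the inducing path $x\to n\leftarrow\ell\to y$, an arrow enters the square at $n$, which makes $n$ a Type I inducing node in the sense of Luo et al.

The printed rule now tests $\psi_n$ against $y$ under hard interventions on $n$. They lie in different components of $D_{\{n\}}$, so the rule places a triangle on $x\to y$. But the direct edge is present.

**Example 5 (An unidentifiable triangle).** For $i=1,2$, take

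$$x\to n_i,\qquad x\to s_i\leftarrow n_i,\qquad n_i\leftarrow\ell_i\to y,$$

and allow a hard intervention on each single observed variable. Step 2.2 draws $x\to y$, and there is no direct edge. The inducing paths between $x$ and $y$ are the two paths $x\to n_i\leftarrow\ell_i\to y$, and each has an intervened Type I node. Every intervention other than the one on $y$ leaves at least one of them inducing. There is thus no witness, and by Theorem 3 the oracle cannot distinguish this graph from the one with $x\to y$ added.

## Appendix C. Related work

**When only observational data are available.** The moralization criterion is due to Lauritzen et al. (1990). Restricting separators to an ancestral set, as in (2), is a known device (Acid and de Campos, 1996; Tian et al., 1998; van der Zander et al., 2019). Parts (a) and (c) of Lemma 3 are classical (Verma and Pearl, 1990; Spirtes et al., 1995; Richardson and Spirtes, 2002), and are reproved here to keep the argument self-contained.

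**When interventions and latent confounders are present.** Dawid (2002) applies moralization to graphs with intervention indicators. Kocaoglu et al. (2019) characterize equivalence under soft interventions through augmented MAGs. Zhou et al. (2025) treat hard interventions. The idea of breaking an inducing path by a hard intervention, used in Theorem 3, appears in their work and in Luo et al. (2025a).

**When selection is also present.** The four-test patterns appear in Luo et al. (2025b). The equivalence notion, its characterization and $\mathcal F$-FCI are due to Luo et al. (2025a), whose proof of the characterization is the only earlier one we know.

The closest later work is Hou et al. (2026). Their Proposition 2 characterizes the finer relation in which all individual tests agree. It includes a condition on discriminating paths, which is what separates the graphs of Example 3. Their Theorem 1 identifies the MAG, apart from the edges from indicators to their targets, when every variable is intervened on. They also condition on anterior sets and interpret indicator edges through inducing paths. Our Lemmas 1 and 3 overlap with these results, and our contribution to them is the short derivation.

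Hou et al. further note that separations between indicators need not be determined by the other tests in their model, where selection variables may have latent parents. Lemma 2 shows that this does not occur in the model of Luo et al.
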